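# A note on effect-free blinded continuous monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-arm trial with normal outcomes, unblinded monitoring of the variance gives a final sample size whose distribution does not involve the group means. Xu and Friede (2025) observed that the usual blinded rule lacks this property. We ask whether any useful blinded rule can have it, and show that the randomization procedure decides the answer. Under simple randomization, a blinded sample size whose distribution is free of the means is also free of the variance. Under Wei's urn design, its relative error decreases at best logarithmically. For geometrically ergodic procedures, a consistent rule of this kind exists if and only if $\gamma>0$, where $\gamma$ is the long-run sum of squared correlations between one assignment and all others. We then construct one with root-$n$ accuracy, covering Efron's biased coin and concealed random block lengths. We also prove that $1+1/\gamma$ is the exact local minimax factor by which blinding multiplies the mean squared error of the sample size.

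## 1. Introduction

Consider a two-arm trial whose patients are numbered in order of enrolment. Let $A_i=1$ or $A_i=-1$ according as patient $i$ is assigned to the group with mean $\mu_1$ or $\mu_2$. The outcomes are
$$
Z_i=\mu+\theta A_i+\sigma\xi_i,\qquad \mu=\frac{\mu_1+\mu_2}{2},\quad \theta=\frac{\mu_1-\mu_2}{2},
$$
where the $\xi_i$ are independent $N(0,1)$ variables, independent of the randomization. The law of $(A_1,A_2,\dots)$ is the *randomization procedure*. It is known, and we assume $\mathbb E(A_i)=0$ throughout.

For a one-sided level $\alpha$ and power $1-\beta$ at an assumed difference $\delta_a$, the target sample size per group is $n_{req}=v\sigma^2$, where $v=2(\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\beta))^2/\delta_a^2$. Friede and Miller (2012) proposed stopping after $2N_b$ patients, where
$$
N_b=\min\{n\ge n_1:\hat\sigma^2_{n,blind}\le n/v\},\qquad 
\hat\sigma^2_{n,blind}=\frac1{2n-1}\sum_{i=1}^{2n}(Z_i-\bar Z_n)^2 .
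$$
Here $n_1$ is the initial sample size and $\bar Z_n$ is the mean of the first $2n$ outcomes. The unblinded rule $N_u$ uses the pooled within-group variance instead.

For patients randomized in pairs, Xu and Friede (2025) proved that $N_b/n_{req}\to1+\theta^2/\sigma^2$ as $v\to\infty$, and interpreted the excess as the cost of blinding. They also noted that, for given $n_1$, the distribution of $N_u$ depends on $n_{req}$ alone, whereas that of $N_b$ does not. This has a curious consequence. The final sample size of a trial can hardly be hidden, and it is the *blinded* sample size that carries information about the treatment effect. Is this unavoidable?

A *blinded rule* is a random positive integer $N$ such that $\{N\le n\}$ is determined by $Z_1,\dots,Z_{2n}$ and by independent auxiliary random numbers. The trial stops after $2N$ patients. The rule may depend on $v$ and on the randomization procedure. We call it *effect-free* if, for each $\sigma$, its distribution is the same for all $(\mu_1,\mu_2)$. A family of rules indexed by $v$ is *consistent* if $N/n_{req}\to1$ in probability as $v\to\infty$, for all parameter values.

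One case is known. With permuted blocks of known length, the effect cancels from each block sum. Xing and Ganju (2005) estimated $\sigma^2$ from these sums, and Mütze and Friede (2017) used the fact that the distribution of this estimator is free of the means. Friede and Kieser (2013) compared it with $\hat\sigma^2_{n,blind}$. Van der Meulen (2005) showed that consistent blinded estimation remains possible with random block lengths, and Miller et al. (2009) examined what a known block length reveals about the effect. Xu et al. (2026) gave a general first-order theory for two-stage blinded rules based on estimating equations. We know of no result that says when effect-free rules exist, or that bounds the accuracy of all blinded rules under a general restricted randomization. The cancellation argument does not extend: under the biased coin of Efron (1971) every assignment sequence is possible, so the effect cancels from no nonzero linear combination of outcomes.

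In this paper, we first characterize the procedures under which an effect-free rule can respond to $\sigma$ at all, and give a finite-sample limit on its accuracy. We then determine which geometrically ergodic procedures admit a consistent effect-free rule. Finally, we identify the part of the cost of blinding that no rule can avoid.

Section 2 states the results, Section 3 evaluates them for common procedures, and Section 4 discusses their limits. The proofs are in the supplementary material.

## 2. Main results

Write $\rho_{ij}=\mathbb E(A_iA_j)$ and $R_m=(\rho_{ij})_{i,j\le m}$. The first $m$ assignments are *equicorrelated* if the $\rho_{ij}$ with $i<j\le m$ have a common value smaller than 1. The first two theorems hold for every randomization procedure.

**Theorem 1.** *Let $n\ge1$. There is an effect-free blinded rule for which $\mathbb P(N\le n)$ is not constant in $\sigma$ if and only if the first $2n$ assignments are not equicorrelated.*

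Under simple randomization, therefore, the distribution of an effect-free rule does not depend on any parameter. The same holds for a statistic of the unordered pooled sample with $n$ patients per group, because listing that sample in random order gives $\rho_{ij}=-1/(2n-1)$. The order of enrolment is thus indispensable.

To measure the distance from equicorrelation, let $H_m=I-\mathbf 1\mathbf 1^\top/m$ and
$$
J_m=\min_{c\in\mathbb R}\|H_m-cH_mR_mH_m\|_F^2 ,
$$
where $\|\cdot\|_F$ is the Frobenius norm. Also put $D_j=A_1+\dots+A_j$ and $\phi_j=\mathbb E(A_j\mid A_1,\dots,A_{j-1})$. From now on, $0<t_0<t_1<\infty$ are fixed.

**Theorem 2.** *(i) If $N$ is an effect-free blinded rule and $n=\lfloor vt_1\rfloor\ge1$, then*
$$
\sup_{t_0\le\sigma^2\le t_1}\mathbb E\left(\frac N{n_{req}}-1\right)^2\ge\left(\sqrt{\frac{J_{2n}}2}+\frac{t_1+t_0}{t_1-t_0}\right)^{-2}.
$$

*(ii) If $\sup_mJ_m<\infty$, no family of effect-free blinded rules is consistent.*

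*(iii) We have $J_m\le2\lambda_{\max}(R_m)\sum_{j\le m}\mathbb E(\phi_j^2)$.*

*(iv) If $\phi_{j+1}=-a_jD_j$ with constants $0\le a_j\le1/j$, then $J_m\le2(1+\log m)$.*

In part (iii), $\lambda_{\max}(R_m)$ is Efron's measure of accidental bias, and the sum measures how predictable the assignments are. When accidental bias is bounded, effect-free monitoring is possible only to the extent that assignments can be guessed. Part (iv) covers the urn designs of Wei (1977). For these the bound in (i) is at least $(1+o(1))/\log v$, while the unblinded rate is $1/v$.

We now turn to procedures that forget their past quickly. Divide the patients into consecutive steps of even size $L$. Suppose there are states $S_0=s_0,S_1,\dots$ in a countable set such that, given the past, the joint law of $S_{k+1}$ and the assignments of step $k+1$ depends only on the value of $S_k$. We call the procedure *stable* if the transition matrix $P$ of $(S_k)$ has a stationary law $\pi$ and
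$$
\sum_{s'}|P^k(s,s')-\pi(s')|\,V(s')\le Cr^kV(s)\qquad\text{for all }s\text{ and }k\ge0, \tag{1}
$$
for some $C<\infty$, $r<1$ and $\pi$-integrable function $V\ge1$.

Every finite irreducible aperiodic chain satisfies (1). This covers simple randomization, permuted blocks of fixed length or of bounded i.i.d. lengths, and the big stick design of Soares and Wu (1983). Efron's coin with bias $p\in(1/2,1)$ is also stable: take $S_k=D_{2k}$, and apply the drift criterion with $V(s)=z^{|s|}$, $1<z<p/(1-p)$ (Meyn and Tweedie, 2009, Chapter 16).

Let $\rho^*_{ij}$ be the correlations when $S_0$ has law $\pi$. Lemma 2 shows that we may define
$$
\gamma=\lim_{m\to\infty}\frac1m\sum_{i\ne j\le m}\rho_{ij}^2=\frac2L\sum_{i=1}^L\sum_{j>i}(\rho^*_{ij})^2,\qquad \kappa=1+\frac1\gamma\in(1,\infty]. \tag{2}
$$

**Theorem 3.** *Suppose the procedure is stable.*

*(i) A consistent family of effect-free blinded rules exists if and only if $\gamma>0$.*

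*(ii) If $\gamma>0$, then for all $v$ and $n_1\ge1$ there is a blinded rule $N_e\ge n_1$ whose distribution depends only on $n_1$ and $n_{req}$. For $n_{req}\ge n_1$ it satisfies*
$$
\mathbb E(N_e-n_{req})^2\le C\left(n_{req}+n_{req}^2e^{-n_1/C}\right),
$$
*where $C$ depends only on the procedure.*

Thus $N_e$ has the invariance of $N_u$ exactly, at every sample size. With $n_1=\lceil\sqrt v\rceil$, for example, its error is of order $\sqrt{n_{req}}$ as $v\to\infty$, however large the effect. The main step of the proof turns the blinded outcomes, at a fixed rate, into coin tosses that are exactly independent and whose biases involve only $\sigma$.

The last theorem concerns all blinded rules, effect-free or not. Define
$$
\mathcal R(N,\Delta)=\sup\left\{\frac{\mathbb E(N-n_{req})^2}{n_{req}}:\ t_0\le\sigma^2\le t_1,\ |\mu_1-\mu_2|\le\Delta\right\}.
$$
For $\gamma>0$, consider the corrected estimator and rule
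$$
\hat\sigma^2_{n,corr}=\hat\sigma^2_{n,blind}-\frac1{(2n-1)\gamma}\sum_{i\ne j\le2n}\rho_{ij}(Z_i-\bar Z_n)(Z_j-\bar Z_n),
$$
$$
N_c=\min\{n\ge\sqrt v:\hat\sigma^2_{n,corr}\le n/v\}.
$$
The estimator is a large-sample form of the MINQUE of Rao (1971) for the covariance model $\sigma^2I+\theta^2R_{2n}$.

**Theorem 4.** *Suppose the procedure is stable, and let $0<\Delta<\infty$.*

*(i) Every family of blinded rules satisfies $\liminf_{v\to\infty}\mathcal R(N,\Delta)\ge\kappa$.*

*(ii) If $\gamma>0$, then $\limsup_{v\to\infty}\mathcal R(N_c,\Delta)\le\kappa+C(\Delta^2+\Delta^4)$, where $C$ does not depend on $\Delta$.*

*(iii) For permuted blocks of length $L$ we have $\kappa=L$. If $N_c$ may stop only at the end of a block, then it is effect-free and $\mathcal R(N_c,\infty)\to L$.*

Parts (i) and (ii) show that $\kappa$ is the exact minimax constant when $v\to\infty$ and then $\Delta\to0$. For comparison, $(N_u-n_{req})/\sqrt{n_{req}}$ is asymptotically $N(0,1)$. So the inflation $\theta^2/\sigma^2$ can be removed whenever $\gamma>0$, but a factor $\kappa$ in the mean squared error remains.

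In part (iii), the estimator is that of Xing and Ganju up to its normalizing constant. Their method is therefore asymptotically minimax among all blinded rules. For the paired design of Xu and Friede (2025), the unavoidable factor is exactly 2.

## 3. Examples

Table 1 evaluates (2) for several procedures. No simulation is involved.

**Table 1.** The unavoidable cost of blinding.

| Randomization procedure | $\gamma$ | $\kappa$ |
|---|---|---|
| Pairs | $1$ | $2$ |
| Permuted blocks of length 4 | $1/3$ | $4$ |
| Big stick, maximal imbalance 2 | $1/3$ | $4$ |
| Permuted blocks of length 6 | $1/5$ | $6$ |
| Concealed block lengths 4 or 6, equally likely | $881/5625$ | $\approx7.4$ |
| Efron's coin, $p=2/3$ | $\approx0.037$ | $\approx28$ |
| Simple randomization | $0$ | $\infty$ |

The entries come from the following correlations, with steps of size 2 in the last three cases.

- Within a permuted block of length $L$, $\rho_{ij}=-1/(L-1)$.
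- For the big stick, the only nonzero values with $i<j$ are $\rho^*_{2k,\,2k+2l+1}=-2^{-l-1}$, $l\ge0$.
- For the concealed lengths, two patients whose steps are $l$ apart have $\rho^*_{ij}=-\{(2-l)_+/3+(3-l)_+/5\}/5$.
- For Efron's coin, reflection and reversibility give $\rho^*_{ij}=-(2p-1)^2\,\mathbb P_\pi(D_i\ne0,\dots,D_{j-1}\ne0)$. The series was summed numerically.

Concealing whether a block has length 4 or 6 costs more than always using length 6.

As a rough guide for small effects, the squared bias of $N_b$ exceeds the additional variance of $N_c$ when $n_{req}\theta^4/\sigma^4>\kappa-1$. For a standardized difference of $1/2$, this requires $n_{req}>256(\kappa-1)$. The ordinary blinded rule thus remains the more accurate one in many trials of moderate size.

## 4. Concluding remarks

Whether a blinded sample size must carry information about the treatment effect depends on the randomization. Among stable procedures, the single number $\gamma$ decides whether a consistent rule can avoid this. It also gives the local minimax cost of blinding.

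Three points remain open. First, $N_e$ is an existence result: it uses auxiliary randomization and its constant is large. We have found the best constant for exactly effect-free rules only for permuted blocks of fixed length. Second, the root-$n$ bound in Theorem 3 needs $n_1$ to grow at least logarithmically, so it does not cover $\sigma\to\infty$ with $n_1$ fixed. Third, we do not know whether an effect-free rule attains the logarithmic rate for urn designs.

## Supplementary material

The proofs rest on three lemmas. The constants $C<\infty$ and $r<1$ may change from line to line, and the subscript $m$ is dropped when it is clear. For $i\ne j$ and real $\omega$ we shall use
$$
\mathbb E\{\cos\omega(Z_i-Z_j)\mid A\}=x+d\,\mathbb I_{A_i\ne A_j},\qquad x=e^{-\omega^2\sigma^2},\quad d=x(\cos2\omega\theta-1). \tag{3}
$$

The first lemma uses the heat equation, which is also the source of weak identifiability in normal mixtures (Ho and Nguyen, 2016).

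**Lemma 1.** *Let $T$ be a bounded function of $Z_1,\dots,Z_m$ and auxiliary random numbers, with distribution free of $(\mu,\theta)$. Put $g(\sigma^2)=\mathbb E(T)$. Then*
$$
\sigma^2|g'(\sigma^2)|\le\sqrt{J_m\operatorname{Var}(T)/2}.
$$

**Proof of Lemma 1.** Let $f(Z)=\mathbb E(T\mid Z)$, $t=\sigma^2$ and $u(y,t)=\mathbb Ef(y+\sqrt t\,\xi)$. The function $u$ is smooth, and for fixed $t$ its derivatives in $y$ are bounded. Its Hessian in $y$ at $\mu\mathbf 1$ is
$$
\Omega(\mu)=t^{-1}\mathbb E\{f(\mu\mathbf 1+\sqrt t\,\xi)(\xi\xi^\top-I)\}.
$$
By assumption, $\mathbb Eu(\mu\mathbf 1+\theta A,t)=g(t)$. At $\theta=0$, differentiate this once in $t$ using the heat equation, or twice in $\theta$. This gives
$$
\operatorname{tr}\Omega(\mu)=2g'(t),\qquad\operatorname{tr}(R\,\Omega(\mu))=0 .
$$

Let $\bar\Omega$ be a limit point of $K^{-1}\int_0^K\Omega(\mu)\,d\mu$ as $K\to\infty$. Since $\Omega(\mu)\mathbf 1$ is the derivative in $\mu$ of the bounded function $\nabla u(\mu\mathbf 1,t)$, we have $\bar\Omega\mathbf 1=0$. Thus $\bar\Omega=H\bar\Omega H$, and $2g'(t)=\operatorname{tr}(W\bar\Omega)$ for $W=H-cHRH$ and any $c$. For every $\mu$,
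$$
t\,|\operatorname{tr}(W\Omega(\mu))|=|\operatorname{Cov}(f(\mu\mathbf 1+\sqrt t\,\xi),\xi^\top W\xi)|\le\sqrt{2\operatorname{Var}(T)}\,\|W\|_F .
$$
Average over $\mu$ and minimize over $c$. $\square$

**Lemma 2.** *Suppose the procedure is stable.*

*(i) For $i<j$, $|\rho_{ij}|+|\rho^*_{ij}|\le Cr^{j-i}$ and $|\rho_{ij}-\rho^*_{ij}|\le Cr^i$. Moreover, (2) holds, and*
$$
\lambda_{\max}(R_m)\le C,\qquad\operatorname{tr}R_m^2=m(1+\gamma)+O(1),\qquad J_m=m/\kappa+O(1).
$$

*(ii) Let $\mu=0$, let $\theta$ and $\sigma\ge0$ range over bounded sets, and let $d\ge0$ be an integer. Take either $Y_j=Z_j$ or $Y_j=Z_jZ_{j-d}$. For $q\ge2$, constants $|w_j|\le1$ and a sum over any $n$ consecutive indices $j>d$,*
$$
\Big\|\sum_jw_j(Y_j-\mathbb EY_j)\Big\|_q\le C_q(1+d)\sqrt n .
$$

*(iii) Let $A'$ be an independent copy of $A$. Uniformly for real $z$ with $z\sqrt m$ bounded,*
$$
\mathbb E\exp\Big(z\sum_{i\le m}A_iA_i'\Big)=\exp\{z^2m(1+\gamma)/2\}+o(1).
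$$

**Proof of Lemma 2.** Let $\mathcal G_k$ be generated by the states, assignments and errors up to step $k$. By (1), $P^kV\le CV$, so $\mathbb EV(S_k)$ is bounded whether the chain starts from $s_0$ or from $\pi$. If $|Y|\le1$ and $Y$ depends only on assignments after step $k+l$, then (1) gives
$$
|\mathbb E(Y\mid\mathcal G_k)-\mathbb E_\pi Y|\le\min\{2,Cr^lV(S_k)\}. \tag{4}
$$

(i) We have $\mathbb E_\pi A_j=\lim_k\mathbb EA_{j+kL}=0$. The first bound follows from (4) with $Y=A_j$ and $k$ the step containing $i$. The second follows with $Y=A_iA_j$ and $k=0$.

Hence the absolute row sums of $R$ are bounded, and $\sum_{i<j}|\rho_{ij}^2-(\rho_{ij}^*)^2|<\infty$. Since $\rho^*_{i+L,j+L}=\rho^*_{ij}$, this proves (2) and the statements on $\lambda_{\max}(R)$ and $\operatorname{tr}R^2$. As $I-H$ is a projection of rank one, replacing $R$ by $HRH$ changes $\operatorname{tr}R$ and $\operatorname{tr}R^2$ by $O(1)$. Therefore, for large $m$,
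$$
J_m=m-1-\frac{\{\operatorname{tr}(HRH)\}^2}{\|HRH\|_F^2}=m-\frac m{1+\gamma}+O(1).
$$

(ii) Let $k(j)$ be the step containing $j$, and take $\mathcal G_k$ trivial for $k\le0$. Then $Y_j-\mathbb EY_j=\sum_{l\ge0}Y_{j,l}$, where
$$
Y_{j,l}=\mathbb E(Y_j\mid\mathcal G_{k(j)-l})-\mathbb E(Y_j\mid\mathcal G_{k(j)-l-1}).
$$
Always $\|Y_{j,l}\|_q\le C_q$. For $l>d$ the errors integrate out, and (4) with the inequality $\min(1,y)^q\le y$ gives $\|Y_{j,l}\|_q\le C_qr^{(l-d)/q}$. For fixed $l$, the terms $w_jY_{j,l}$ grouped by steps are martingale differences. Burkholder's inequality bounds the $L^q$ norm of their sum by $C_q\sqrt n\max_j\|Y_{j,l}\|_q$. Now sum over $l$.

(iii) We use the spectral method (Hennion and Hervé, 2001). The two copies together form a chain satisfying (1) with the function $V(s)V(s')$. Consider the Banach space of functions bounded by a multiple of this function. Let $P_z$ be the transition operator on this space, weighted by $\exp(z\sum A_iA_i')$ with the sum over one step. It is analytic in $z$. The spectrum of $P_0$ consists of the simple eigenvalue 1 and a subset of a disc of radius less than 1.

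For such a family, the perturbation theorem for an isolated eigenvalue (Kato, 1966, Chapter VII) gives $P_z^k=\lambda(z)^k\Pi_z+O(r^k)$, uniformly for small complex $z$, with $\lambda(z)$ and the projection $\Pi_z$ analytic. Hence, for $m=kL$,
$$
\mathbb E\exp(zA^\top A')=\psi(z)\lambda(z)^k+O(r^k),
$$
where $\psi$ is analytic and $\psi(0)=\lambda(0)=1$. The variable $A^\top A'$ has mean 0 and variance $\operatorname{tr}R^2$. Differentiating at 0, with Cauchy's estimates for the remainder, therefore gives
$$
\log\lambda(z)=L(1+\gamma)z^2/2+O(|z|^3).
$$
This proves the claim for $m=kL$. An incomplete last step contributes a factor $1+O(|z|)$. $\square$

The next lemma is the core of Theorem 3. It is in the spirit of a Bernoulli factory (Keane and O'Brien, 1994). Here, however, the inputs are dependent, and the running time is kept deterministic because it could otherwise reveal the effect.

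**Lemma 3.** *Suppose the procedure is stable and $\gamma>0$. There are an integer $\ell$ and a constant $c>0$ with the following property. For any real constants $\omega_1,\omega_2,\dots$, one can generate $B_1,B_2,\dots\in\{-1,1\}$, with $B_k$ determined by $Z_1,\dots,Z_{2\ell k}$ and auxiliary random numbers, such that for all $(\mu,\theta,\sigma)$ the $B_k$ are independent and*
$$
\mathbb E(B_k)=c\exp(-\omega_k^2\sigma^2).
$$

**Proof of Lemma 3.**

*Step 1: reduction to a linear system.* Some $\rho^*_{ij}$ with $i<j$ is nonzero, while distant correlations tend to zero. Hence a window of $G_0$ steps, for some $G_0$, contains two pairs of positions whose stationary probabilities $p,p'$ of unequal assignments differ. The two pairs may overlap.

Divide the trial into stages, each consisting of $G$ unused steps followed by such a window. The number $G$ is chosen in Step 2, and $2\ell=(G+G_0)L$.

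Let $(i,j)$ and $(i',j')$ be the two pairs in stage $k$, and let $\eta_k,\eta_k'$ be the indicators that their assignments are unequal. Draw $X_k\in\{0,1,2\}$, taking the values 1 and 2 with respective probabilities
$$
\frac{1+\cos\omega_k(Z_i-Z_j)}4,\qquad\frac{1+\cos\omega_k(Z_{i'}-Z_{j'})}4 .
$$
Let $x_k,d_k$ be given by (3) with $\omega=\omega_k$. Conditionally on $A$, the $X_k$ are independent with probability vectors $(1,x_k,d_k)Q(\eta_k,\eta_k')$, where
$$
Q(y,y')=\frac14\begin{pmatrix}2&1&1\\-2&1&1\\-y-y'&y&y'\end{pmatrix}.
$$
The matrix $\bar Q=Q(p,p')$ is invertible because $p\ne p'$. Put
$$
M_k=\bar Q^{-1}Q(\eta_k,\eta'_k),\qquad q_k=(1,x_k,d_k)\bar Q,\qquad h=\bar Q^{-1}(0,1,0)^\top .
$$
The function $Q$ is affine and $Q\mathbf 1=(1,0,0)^\top$. Hence
$$
\mathbb E_\pi M_k=I,\qquad M_k\mathbf 1=\mathbf 1,\qquad q_k\mathbf 1=1,\qquad q_kh=x_k .
$$

The probability vector of $(X_1,\dots,X_n)$ is $(q_1\otimes\dots\otimes q_n)\mathcal M_n$, where
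$$
\mathcal M_n=\mathbb E(M_1\otimes\dots\otimes M_n)
$$
depends only on the procedure. Step 2 shows that $\mathcal M_n$ is invertible. Set $c=1/(4\|h\|_\infty)$. For signs $\epsilon_1,\epsilon_2,\dots$, define functions on $\{0,1,2\}^n$, written as column vectors, by
$$
K_n^\epsilon=\mathcal M_n^{-1}\bigotimes_{k=1}^n\frac{\mathbf 1+c\epsilon_kh}2,\qquad K_0^\epsilon=1 .
$$
They involve no unknown parameter, and
$$
\mathbb EK_n^\epsilon(X_1,\dots,X_n)=\prod_{k=1}^n\frac{1+c\epsilon_kx_k}2. \tag{5}
$$
Step 3 shows that they are the probabilities of a sequential sampling scheme.

*Step 2: the inverse acts mainly on recent stages.* Let $\|\cdot\|$ be the maximal absolute row sum, which is multiplicative over Kronecker products. For a matrix $F$ of order $3^n$, define
$$
\|F\|_*=\inf\Big\{\sum_{j=0}^n3^j\|F^{(j)}\|:\ F=\sum_{j=0}^nI_{3^{n-j}}\otimes F^{(j)}\Big\},
$$
where $F^{(j)}$ has order $3^j$. The product of terms with indices $j$ and $j'$ is a term with index $\max(j,j')$. Hence $\|\cdot\|_*$ is a submultiplicative norm. Also $\|I\|_*=1$, and $\|F\otimes M\|_*\le3\|F\|_*\|M\|$ for $M$ of order 3.

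Let $\tilde S_k$ be the state at the end of stage $k$, and put
$$
\Gamma(s,s')=\mathbb E(M_1\mathbb I_{\tilde S_1=s'}\mid S_0=s),\qquad\Gamma^*(s')=\sum_s\pi(s)\Gamma(s,s').
$$
Then $\sum_{s'}\Gamma^*(s')=I$. We can write $\Gamma(s,s')=\sum_uP^G(s,u)\Gamma_0(u,s')$, where $\Gamma_0$ refers to the window alone. Since $M_1$ takes at most four values, $\sum_{s'}\|\Gamma_0(u,s')\|V(s')\le CV(u)$.

It follows that $\Gamma^*$ does not depend on $G$ and that $c_0=\sum_{s'}\|\Gamma^*(s')\|V(s')$ is finite. Let $c_1=\max\{6c_0+1,V(s_0)\}$. By (1), we can fix $G$ so large that
$$
\sum_{s'}\|\Gamma(s,s')-\Gamma^*(s')\|V(s')\le\frac{V(s)}{6c_1}\qquad\text{for all }s. \tag{6}
$$

Let $\mathcal M_n(s)=\mathbb E\{(M_1\otimes\dots\otimes M_n)\mathbb I_{\tilde S_n=s}\}$. We show by induction that $\mathcal M_n$ is invertible and that $F_n(s)=\mathcal M_n^{-1}\mathcal M_n(s)$ satisfies
$$
\sum_s\|F_n(s)\|_*V(s)\le c_1. \tag{7}
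$$
For $n=0$ this holds with $F_0(s)=\mathbb I_{s=s_0}$. Assume it for $n$. The Markov property gives $\mathcal M_{n+1}(s')=(\mathcal M_n\otimes I)\tilde F(s')$, where $\tilde F(s')=\sum_sF_n(s)\otimes\Gamma(s,s')$. Since $\sum_sF_n(s)=I$,
$$
\tilde F(s')=I\otimes\Gamma^*(s')+E(s'),\qquad E(s')=\sum_sF_n(s)\otimes\{\Gamma(s,s')-\Gamma^*(s')\}.
$$
By (6) and (7), $\sum_{s'}\|E(s')\|_*V(s')\le1/2$. Thus $\mathcal T_{n+1}=\sum_{s'}\tilde F(s')$ satisfies $\|\mathcal T_{n+1}-I\|_*\le1/2$, and
$$
\mathcal M_{n+1}=(\mathcal M_n\otimes I)\mathcal T_{n+1},\qquad\|\mathcal T_{n+1}^{-1}\|_*\le2. \tag{8}
$$
Hence $\mathcal M_{n+1}$ is invertible and $F_{n+1}=\mathcal T_{n+1}^{-1}\tilde F$. The sum in (7) for $n+1$ is at most $2(3c_0+1/2)\le c_1$, which closes the induction.

*Step 3: positivity.* Since $\sum_{s'}\Gamma(s,s')\mathbf 1=\mathbf 1$, we have $\mathcal T_{n+1}(f\otimes\mathbf 1)=f\otimes\mathbf 1$ for every vector $f$. Therefore (8) gives
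$$
K^\epsilon_{n+1}=\frac12K^\epsilon_n\otimes\mathbf 1+\frac{c\epsilon_{n+1}}2\,\mathcal T_{n+1}^{-1}(K^\epsilon_n\otimes h). \tag{9}
$$
We claim that all ratios $K^\epsilon_k(y_1,\dots,y_k)/K^\epsilon_{k-1}(y_1,\dots,y_{k-1})$ lie in $[1/4,3/4]$. Suppose this holds for $k\le n$. Then $K_n^\epsilon>0$, and changing its last $j$ arguments multiplies it by at most $3^j$.

A matrix $I\otimes F^{(j)}$ acts only on the last $j$ arguments. So at each point $y=(y_1,\dots,y_{n+1})$,
$$
\big|\{(I\otimes F^{(j)})(K_n^\epsilon\otimes h)\}(y)\big|\le3^j\|F^{(j)}\|\,\|h\|_\infty K^\epsilon_n(y_1,\dots,y_n).
$$
Sum over a decomposition of $\mathcal T_{n+1}^{-1}$ and take the infimum. By (8), the last term of (9) is at most $c\|h\|_\infty K_n^\epsilon=K_n^\epsilon/4$ in absolute value. This proves the claim for $n+1$.

By (9), the two ratios for $\epsilon_{n+1}=\pm1$ sum to 1. Given $B_k=\epsilon_k$ for $k\le n$, we may therefore draw $B_{n+1}=\epsilon_{n+1}$ with probability
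$$
K^\epsilon_{n+1}(X_1,\dots,X_{n+1})\big/K^\epsilon_n(X_1,\dots,X_n).
$$
These ratios telescope, so $\mathbb P(B_1=\epsilon_1,\dots,B_n=\epsilon_n)$ is given by (5). $\square$

**Proof of Theorem 1.** Suppose the first $2n$ assignments have common correlation $\rho<1$. Then $HRH=(1-\rho)H$, so $J_{2n}=0$. Lemma 1 with $T=\mathbb I_{N\le n}$ shows that $\mathbb P(N\le n)$ is constant in $\sigma$.

Otherwise, either two correlations differ or all equal 1. In both cases there are real weights $w_{ij}$, $i<j\le2n$, with $\sum w_{ij}=1$ and $\sum w_{ij}(1-\rho_{ij})=0$. Since $\mathbb P(A_i\ne A_j)=(1-\rho_{ij})/2$, equation (3) shows that $U=\sum w_{ij}\cos(Z_i-Z_j)$ has mean $e^{-\sigma^2}$. Take $N=n$ with probability $(1+U/\sum|w_{ij}|)/2$, and $N=n+1$ otherwise. This rule has the required properties. $\square$

**Proof of Theorem 2.**

(i) We integrate the information inequality, following Hodges and Lehmann (1951). Let $e^2$ be the supremum, which we may assume finite. Let $T$ be the point of $[t_0,t_1]$ nearest to $N/v$. It depends on the outcomes only through the first $2n$.

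For $t=\sigma^2\in[t_0,t_1]$ we have $\mathbb E(T-t)^2\le e^2t^2$. Thus $g(t)=\mathbb E(T)$ satisfies $|g(t)-t|\le et$, and Lemma 1 gives $|g'(t)|\le e\sqrt{J_{2n}/2}$. Hence
$$
t_1-t_0-e(t_1+t_0)\le g(t_1)-g(t_0)\le e(t_1-t_0)\sqrt{J_{2n}/2},
$$
which is the assertion.

(ii) By Lemma 1, the functions $\sigma^2\mapsto\mathbb P(N\le v)$, indexed by $v$, are equicontinuous near $\sigma^2=1$. Consistency would make them converge to 1 for $\sigma^2<1$ and to 0 for $\sigma^2>1$. This is impossible.

(iii) Taking $c=1$ gives $J_m\le\|I-R\|_F^2=2\sum_{j\le m}u_j$, where $u_j=\sum_{i<j}\rho_{ij}^2$. By the Cauchy–Schwarz inequality,
$$
u_j=\mathbb E\Big(\phi_j\sum_{i<j}\rho_{ij}A_i\Big)\le\{\mathbb E(\phi_j^2)\,\lambda_{\max}(R)\,u_j\}^{1/2}.
$$
Thus $u_j\le\lambda_{\max}(R)\,\mathbb E(\phi_j^2)$.

(iv) From $\mathbb ED_{j+1}^2=(1-2a_j)\mathbb ED_j^2+1$ we get $\mathbb ED_j^2\le j$. Hence $\mathbb E(A_iD_i)=1-a_{i-1}\mathbb ED_{i-1}^2\in[0,1]$, with value 1 for $i=1$. For $j\ge i$ we have $\mathbb E(A_iD_{j+1})=(1-a_j)\mathbb E(A_iD_j)$. It follows that $|\rho_{i,j+1}|=a_j\mathbb E(A_iD_j)\le1/j$, so $u_{j+1}\le1/j$. Summing gives the bound. $\square$

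**Proof of Theorem 3.**

(i) If $\gamma=0$, then $J_m$ is bounded by Lemma 2 (i), and Theorem 2 (ii) applies. If $\gamma>0$, use part (ii) with $n_1=\lceil\sqrt v\rceil$.

(ii) Apply Lemma 3 with $\omega_k^2=v/(\ell k)$. With $a=n_{req}/\ell$, the $B_k$ are independent with means $ce^{-a/k}$. Put $k_1=\lceil n_1/\ell\rceil$ and $\Psi(y)=\int_0^1e^{-1/(uy)}\,du$, and define
$$
N_e=\ell\tau,\qquad\tau=\min\{k\ge k_1:B_1+\dots+B_k\ge ck\Psi(1)\}.
$$
This rule is blinded, and its distribution depends only on $n_1$ and $n_{req}$.

Let $Y_k=\sum_{j\le k}(B_j-\mathbb EB_j)$. Comparing $\sum_{j\le k}e^{-a/j}$ with its integral gives
$$
B_1+\dots+B_k-ck\Psi(1)=Y_k+ck\{\Psi(k/a)-\Psi(1)\}+e_k,\qquad0\le e_k\le1 .
$$
The function $\Psi$ is strictly increasing and $\Psi'(1)>0$. Hence $c|\Psi(y)-\Psi(1)|\ge c_2\min(|y-1|,1)$ for some $c_2>0$.

Let $k>a$ and $k\ge k_1$. Then $\tau>k$ implies $Y_k\le-c_2(k-a)$, so Hoeffding's inequality gives
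$$
\mathbb P(\tau>k)\le\exp\{-c_2^2(k-a)^2/(2k)\}.
$$
In particular, $\tau$ is almost surely finite. If $n_{req}\ge n_1$, the bound holds for every integer $k>a$, and summation yields $\mathbb E(\tau-a)_+^2\le C(1+a)$.

If $a/2\le\tau\le a$, then $Y_\tau\ge c_2(a-\tau)/2-1$. By Doob's inequality, $\mathbb E\max_{k\le a}Y_k^2\le4a$. So this event contributes at most $C(1+a)$ to $\mathbb E(\tau-a)^2$.

Finally, $\tau<a/2$ implies $Y_k\ge c_2k/2-1$ for some $k\ge k_1$. By Hoeffding's inequality and a union bound, this has probability at most $Ce^{-k_1/C}$. Altogether,
$$
\mathbb E(\tau-a)^2\le C(1+a+a^2e^{-k_1/C}).
$$
Multiply by $\ell^2$ and use $n_{req}\ge1$. $\square$

**Proof of Theorem 4.**

(i) Suppose $\mathcal R(N,\Delta)\le\bar{\mathcal R}<\infty$ along a sequence $v\to\infty$. Fix $K>0$, and put $w=K/\sqrt v$ and $m=2\lfloor v(t_0+w)\rfloor$. Consider the parameters
$$
\mu=0,\qquad\sigma^2=t_0+u,\qquad\theta^2=\frac{w-u}{1+\gamma},\qquad0\le u\le w .
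$$
For large $v$ they belong to the set defining $\mathcal R$. Let $\mathbb P_u$ be the law of $(Z_1,\dots,Z_m)$, and let $\tilde{\mathbb P}_u=N(0,\sigma^2I+\theta^2R)$.

We first compare these laws. Let $\Lambda$ and $\tilde\Lambda$ be their densities with respect to $N(0,\sigma^2I)$, and let $z=\theta^2/\sigma^2=O(m^{-1/2})$. Take $\zeta,\zeta'\sim N(0,R)$, with $A,A',\zeta,\zeta'$ independent. Gaussian integration gives
$$
\int(\Lambda-\tilde\Lambda)^2\,dN(0,\sigma^2I)=\mathbb Ee^{zA^\top A'}-2\,\mathbb Ee^{zA^\top\zeta}+\mathbb Ee^{z\zeta^\top\zeta'} .
$$
Put $y=z^2m(1+\gamma)/2$. Lemma 2 controls each expectation.

- The first equals $e^y+o(1)$.
- The second equals $\mathbb E\exp(z^2A^\top RA/2)$, which is at least $e^y+o(1)$ by Jensen's inequality.
- The third equals $\det(I-z^2R^2)^{-1/2}=e^y+o(1)$.

Hence the total variation distance between $\mathbb P_u$ and $\tilde{\mathbb P}_u$ tends to zero, uniformly in $u$.

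Let $T$ be the point of $[0,w]$ nearest to $N/v-t_0$. It depends on the outcomes only through the first $m$, and $(T-u)^2\le K^2/v$. Therefore
$$
\sup_u\tilde{\mathbb E}_u(T-u)^2\le e^2,\qquad e^2=\{\bar{\mathcal R}t_0+o(1)\}/v .
$$
The covariance matrix of $\tilde{\mathbb P}_u$ is $t_0I+o(1)$ in operator norm, with derivative $I-R/(1+\gamma)$. So the Fisher information for $u$ is, uniformly,
$$
\frac{1+o(1)}{2t_0^2}\Big\|I-\frac R{1+\gamma}\Big\|_F^2=\frac v{\kappa t_0}+o(v).
$$
By the Cramér–Rao inequality, $g(u)=\tilde{\mathbb E}_uT$ satisfies $|g'(u)|\le\sqrt{\bar{\mathcal R}/\kappa}+o(1)$. On the other hand, $g(w)-g(0)\ge w-2e$. Dividing by $w$ and letting $v\to\infty$ gives
$$
1-2\sqrt{\bar{\mathcal R}t_0}/K\le\sqrt{\bar{\mathcal R}/\kappa}.
$$
Letting $K\to\infty$ yields $\bar{\mathcal R}\ge\kappa$, which is a contradiction when $\kappa=\infty$.

(ii) The rule is shift invariant, so take $\mu=0$. All bounds below are uniform over the parameters in $\mathcal R(N_c,\Delta)$. Put $W_m=I-(R_m-I)/\gamma$, and let $U_m=Z^\top W_mZ$ be computed from the first $m$ outcomes. Lemma 2 (i) gives
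$$
\operatorname{tr}W_m=m,\qquad\operatorname{tr}(W_mR_m)=O(1),\qquad\operatorname{tr}W_m^2=m\kappa+O(1).
$$
Thus $\mathbb EU_m=m\sigma^2+O(1)$. The coefficient of $Z_jZ_{j-d}$ in $U_m$ is $O(r^d)$ and is the same for all $m\ge j$. Summing Lemma 2 (ii) over $d$ shows that the centred version of $U_{m'}-U_m$ has $L^q$ norm at most $C_q\sqrt{m'-m}$, for $0\le m\le m'$.

For $m=2n$,
$$
(2n-1)\hat\sigma^2_{n,corr}=U_m-2\bar Z_n\mathbf 1^\top W_mZ+\bar Z_n^2\,\mathbf 1^\top W_m\mathbf 1 .
$$
The last two terms are bounded in every $L^q$, by Lemma 2 (ii) and the bounded row sums of $W_m$. Consequently $e_n=\hat\sigma^2_{n,corr}-\sigma^2$ satisfies
$$
\|e_n\|_q\le\frac{C_q}{\sqrt n},\qquad\|e_{n'}-e_n\|_q\le C_q\frac{1+\sqrt{n'-n}}n\quad(n\le n'\le2n). \tag{10}
$$

Let $n^*=\lceil n_{req}\rceil$. By (10), Markov's inequality and a union bound, the following two statements hold outside an event whose probability is smaller than every power of $1/v$:

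- $|e_n|\le n^{-0.45}$ for all $n\ge\sqrt v$.
- $v|e_n-e_{n^*}|\le v^{0.4}$ whenever $|n-n^*|\le2v^{0.6}$.

The stopping condition is $n\ge n_{req}+ve_n$. For large $v$, the first statement excludes stopping before $n_{req}/2$ and then forces $|N_c-n_{req}|\le v^{0.6}$. Comparing the stopping condition at $N_c-1$ and at $N_c$, and using the second statement, gives
$$
|N_c-n_{req}-ve_{n^*}|\le v^{0.4}+1 .
$$
For $n\ge2n_{req}$ we have $\mathbb P(N_c>n)\le\mathbb P(e_n>t_0)\le C_qn^{-q/2}$, so $\mathbb EN_c^4=O(v^4)$. By the Cauchy–Schwarz inequality, the exceptional event is negligible. Hence
$$
\|N_c-n_{req}\|_2=v\|e_{n^*}\|_2+o(\sqrt v)=\frac v{2n^*}\sqrt{\operatorname{Var}(U_{2n^*})}+o(\sqrt v). \tag{11}
$$

Finally, $U_m=\sigma^2\xi^\top W\xi+2\sigma\theta A^\top W\xi+\theta^2A^\top WA$ is a sum of three uncorrelated terms. Their variances are $2\sigma^4\operatorname{tr}W^2$, $4\sigma^2\theta^2\operatorname{tr}(WRW)$ and $O(m\theta^4)$. The last bound is the moment bound for $U_m$ in the case $\sigma=0$, $\theta=1$. Thus
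$$
\operatorname{Var}(U_m)\le2\sigma^4m\kappa+Cm(\theta^2+\theta^4)+O(1).
$$
Substituting in (11) proves (ii).

(iii) For permuted blocks, $\gamma=1/(L-1)$, so $\kappa=L$. When $m$ is a multiple of $L$, the matrix $W_m$ is block diagonal with blocks of ones. Then $(2n-1)\hat\sigma^2_{n,corr}$ is the sum of squared deviations of the block sums from their mean, which involves neither $\mu$ nor $\theta$. The restricted rule is therefore effect-free, and its risk equals its risk at $\theta=0$.

The proof of (ii) applies with $N_c-L/2$ in place of $N_c-1$, and shows that this risk is at most $L+o(1)$. Part (i) gives the matching lower bound. $\square$
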